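\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thmmain}{Theorem \ref{thm:main}}
\newtheorem*{thmgroup}{Theorem \ref{thm:group}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathsf{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{Urysohn Fields for Countable Diagrams of Lipschitz Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anbouhi, Mio and Okutan constructed universal and homogeneous objects, called Urysohn fields, for a single 1-Lipschitz map between Polish metric spaces. We solve the corresponding problem for diagrams indexed by an arbitrary countable category, with a prescribed Lipschitz bound on each arrow, over an arbitrary base diagram. Two combinatorial conditions on the weighted category are necessary and sufficient for a universal field to exist. When they hold, there is a unique universal field that is almost homogeneous, and a third condition decides whether it is exactly homogeneous. For example, an isometrically universal $L$-Lipschitz self-map of a Polish metric space exists if and only if $L\neq 1$, and it is never exactly homogeneous. We also prove that a Polish group has an equivariant Urysohn field if and only if it is Roelcke precompact.
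\end{abstract}

\medskip
{\em 2020 Mathematics Subject Classification:} 51F30, 54E35, 03C66, 06A07.

\section{Introduction}\label{sec:intro}

Anbouhi, Mio and Okutan \cite{AMO} model a signal on a geometric domain as a {\em field}, that is, a 1-Lipschitz map $\pi\colon X\to B$ between Polish (complete and separable) metric spaces. They extend Urysohn's theorem \cite{Ury} to this setting. For a fixed $B$, they show that there is a unique field that contains all $B$-valued fields and in which every finite partial isometry over $B$ extends to an automorphism \cite[Theorems 3.5 and 3.10]{AMO}. They obtain a similar object, the {\em ultimate Urysohn field}, when the target is allowed to vary \cite[Theorem 3.14]{AMO}.

Functional data often involve more than one map. A network observed at successive times is a sequence of spaces joined by maps, a multiparameter filtration is a commuting grid of maps, and a domain may carry dynamics or symmetries. Each of these is a diagram of metric spaces, and one may ask which kinds of diagrams have a Urysohn field. We answer this question for all countable diagrams with prescribed Lipschitz bounds. There are three possible outcomes. There may be a Urysohn field, there may be no universal object at all, or there may be a canonical universal object that is only approximately homogeneous, as happens for the Gurarij Banach space.

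\subsection{Main Results}

A {\em shape} is a countable category $\C$ with a positive submultiplicative weight $w$ on its arrows, equal to $1$ on identities. A {\em diagram} assigns, functorially, a non-empty Polish metric space to each object and a $w(g)$-Lipschitz map to each arrow $g$. A {\em field} over a diagram $B$ is a diagram with an equivariant 1-Lipschitz map to $B$. We call a universal field a {\em Urysohn field} if it is homogeneous, and a {\em Gurarij field} if it is almost homogeneous (Definition \ref{def:hom}).

\medskip\noindent
{\bf Universal and Urysohn Fields.} Our criteria concern {\em cospans}, which are pairs $(s,t)$ of arrows with a common target. They are stated precisely in Definition \ref{def:conditions}. Roughly, a shape is
\begin{enumerate}[(a)]
\item {\em scattered} if cospans with given sources and comparable weights contain no infinite antichain and no copy of $\Q$, in a sense that takes the weights into account;
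\item {\em anchored} if the two arrows of each cospan can be joined by a chain of controlled length;
\item {\em balanced} if the two arrows of a cospan with given sources always have comparable weights.
\end{enumerate}

\begin{thmmain}
Let $(\C,w)$ be a shape and $B$ a diagram.
\begin{enumerate}[\rm (i)]
\item A universal field over $B$ exists if and only if the shape is scattered and anchored. In that case there is a Gurarij field $U$ over $B$, unique up to isomorphism, and each component $U_i\to B_i$ is the Urysohn field over $B_i$ of \cite{AMO}.
\item A Urysohn field over $B$ exists if and only if the shape is scattered, anchored and balanced. In that case it is isomorphic to $U$, and every matching between compact subsets of $U$ extends to an automorphism.
\end{enumerate}
\end{thmmain}

The Urysohn fields of \cite{AMO} are two instances of (ii). The first is the category with only an identity arrow. The second is the category $\bullet\to\bullet$, with weight $1$ and a one-point base. Section \ref{sec:examples} evaluates the criteria in other cases.
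\begin{enumerate}[(1)]
\item Urysohn fields exist for all finite shapes. With all weights equal to $1$, they exist for diagrams indexed by $\Z^n$ and for simplicial metric spaces, but not for diagrams indexed by $\Q$.
\item For a finite directed graph with weighted edges and no commutation relations, a universal field exists if and only if no cycle has an exit and no cycle has weight $1$. A Urysohn field exists if and only if there is no cycle.
\item For each positive $L\neq1$, the Urysohn space $\U$ has an $L$-Lipschitz self-map into which every $L$-Lipschitz self-map of a Polish metric space embeds isometrically and equivariantly. For $L=1$, no Polish metric space has such a map.
\end{enumerate}

\medskip\noindent
{\bf Continuous Symmetries.} The same construction applies to continuous isometric group actions.

\begin{thmgroup}
Let $G$ be a Polish group acting continuously by isometries on a non-empty Polish metric space $B$. A universal $G$-field over $B$ exists if and only if $G$ is Roelcke precompact. In that case there is a Urysohn $G$-field over $B$, unique up to isomorphism, and every matching between its compact subsets extends to an automorphism.
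\end{thmgroup}

\subsection{Additional Remarks on Earlier Work}

The closest results are those of \cite{AMO} (see also \cite{AMO2}) and the earlier ones of Doucha \cite{D13,D15}. Doucha treated $L$-Lipschitz maps into a fixed Polish space, and 1-Lipschitz retractions with the distance to the retract as additional structure. The latter were recently studied further in \cite{BGP}. In \cite{D16}, he constructed a universal isometric action of a locally finite group, with the group allowed to vary, and showed that universality fails for other classes of countable group actions. We also recall, without a precise reference, work of Antonyan on an equivariant Urysohn space for compact groups, and we claim no novelty for that case of Theorem \ref{thm:group}. Topological, rather than isometric, universality of dynamical systems is studied in \cite{DM}.

Our construction follows the Fra\"iss\'e theory of metric structures of Ben Yaacov \cite{BY} and Kubi\'s \cite{Kub}. The distance $\Delta$ below is adapted from that theory, and the approximate back-and-forth argument is of the kind used in \cite{KS}. The general theory assumes that a certain space of types is separable, and it gives approximate homogeneity. What is new here is the determination of the shapes for which separability holds and of those for which homogeneity is exact. The combinatorial step, Proposition \ref{prop:bonnet}, is a metric version of Bonnet's theorem \cite{Bon} that a countable poset with no infinite antichain and no copy of $\Q$ has countably many initial intervals. Compact homogeneity of $\U$ is due to Huhunai\v{s}vili \cite{Huh}. The relation between isometric actions and the Roelcke uniformity is well known; see, for instance, \cite{Usp}.

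\subsection{Organization}

Section \ref{sec:prelim} gives the definitions and two gluing lemmas. Section \ref{sec:urysohn} proves Theorem \ref{thm:main}, and Section \ref{sec:examples} applies it. Section \ref{sec:groups} treats Polish groups, and Section \ref{sec:summary} discusses what remains open. Proposition \ref{prop:bonnet} is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A {\em shape} is a non-empty category $\C$ with at most countably many arrows, together with a function $w$ from arrows to $(0,\infty)$ such that $w(1_i)=1$ and $w(gs)\le w(g)w(s)$.

A {\em diagram} $X$ consists of a non-empty Polish metric space $X_i$ for each object $i$ and a $w(g)$-Lipschitz map $x\mapsto gx$ from $X_i$ to $X_k$ for each arrow $g\colon i\to k$, such that $1_ix=x$ and $(gs)x=g(sx)$.

A {\em field} over a diagram $B$ is a diagram $X$ with 1-Lipschitz maps $\pi\colon X_i\to B_i$ such that $\pi(gx)=g\pi(x)$.
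\end{definition}

We also write $X$ for the topological disjoint union of the $X_i$, and say that the points of $X_i$ have {\em sort} $i$. Formulas are asserted whenever the sorts make them meaningful. An {\em embedding} of fields is a family of isometric embeddings that commutes with the arrows and with $\pi$. An {\em isomorphism} is a surjective embedding, and a {\em subfield} is the image of an embedding. In any diagram,
\begin{equation}\label{eq:basic}
|d(sx,ty)-d(sx',ty')|\le w(s)\,d(x,x')+w(t)\,d(y,y').
\end{equation}
If separable pseudometric spaces are allowed, we speak of {\em pre-diagrams} and {\em pre-fields}. Identifying points at distance zero and completing turns a pre-field over a diagram $B$ into a field.

\begin{definition}\label{def:hom}
A {\em matching} from a subset $K$ of a field to another field, or to the same one, is a sort-preserving map $\phi$ such that $\pi\phi(a)=\pi(a)$ and $d(s\phi(a),t\phi(a'))=d(sa,ta')$ for all $a,a'\in K$ and all arrows $s,t$. A field $U$ over $B$ is
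\begin{enumerate}[(i)]
\item {\em universal} if every field over $B$ embeds in it;
\item {\em homogeneous} if every matching from a finite subset of $U$ to $U$ extends to an automorphism;
\item {\em almost homogeneous} if, for every subfield $A\subseteq U$, embedding $\phi\colon A\to U$, finite $F\subseteq A$ and $\e>0$, there is an automorphism $\psi$ with $d(\psi a,\phi a)<\e$ for all $a\in F$.
\end{enumerate}
A {\em Urysohn field} satisfies (i) and (ii). A {\em Gurarij field} satisfies (i) and (iii).
\end{definition}

Clearly (ii) implies (iii).

Let $P_{ij}$ be the set of {\em cospans} $p=(s,t)$ with $s\colon i\to k$ and $t\colon j\to k$, where the {\em apex} $k$ is arbitrary. Put $gp=(gs,gt)$ and
\[
W(p)=w(s)+w(t),\qquad r(p)=\max\Big\{\frac{w(s)}{w(t)},\frac{w(t)}{w(s)}\Big\},\qquad
\delta(p,p')=\inf_{g\colon gp=p'}\log\frac{w(g)W(p)}{W(p')},
\]
where $\inf\emptyset=\infty$. Submultiplicativity shows that $\delta$ takes values in $[0,\infty]$, vanishes on the diagonal and satisfies the triangle inequality. It need not be symmetric.

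Given a positive function $c$ on the set of all cospans, we make the set $\C_k$ of arrows with target $k$ into a graph. For each cospan $(s,t)$ and each arrow $g$ from its apex to $k$, join $gs$ to $gt$ by an edge of length $w(g)c(s,t)$. Let $D_c$ be the path pseudometric. The spaces $(\C_k,D_c)$ form a pre-diagram, with arrows acting by composition.

\begin{definition}\label{def:conditions}
A shape is
\begin{enumerate}[(a)]
\item {\em scattered} if no $P_{ij}$ contains a family $(p_q)_{q\in\Q}$ with $\sup_q r(p_q)<\infty$ and $\inf_{q<q'}\delta(p_q,p_{q'})>0$;
\item {\em anchored} if for every $c$ there are constants $C_i\ge0$ such that $D_c(s,t)\le C_iw(s)+C_jw(t)$ for all $i,j$ and all $(s,t)\in P_{ij}$;
\item {\em balanced} if $r$ is bounded on each $P_{ij}$.
\end{enumerate}
\end{definition}

\begin{lemma}[Gluing]\label{lem:glue}
Let $X$ and $Y$ be pre-fields over the same pre-diagram. For each object $k$, let a non-empty set of {\em bridges} $(a,b,\ell)\in X_k\times Y_k\times[0,\infty)$ be given. Assume that
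\begin{enumerate}[\rm (i)]
\item $d(\pi a,\pi b)\le\ell$ and $|d(a,a')-d(b,b')|\le\ell+\ell'$ for any bridges $(a,b,\ell)$, $(a',b',\ell')$ of the same sort;
\item for each bridge $(a,b,\ell)$ and arrow $g$, there is a bridge $(ga,gb,\ell')$ with $\ell'\le w(g)\ell$.
\end{enumerate}
Then the cross distances $d(x,y)=\inf\{d(x,a)+\ell+d(b,y)\}$, with the infimum taken over bridges, make $X\sqcup Y$ a pre-field. In it, $d(a,b)\le\ell$ for each bridge.
\end{lemma}

\begin{proof}
The inequality $d(x,y)\le d(x,x')+d(x',y)$ is immediate. For any two bridges, (i) gives
\[
d(x,x')\le d(x,a)+\ell+d(b,y)+d(y,b')+\ell'+d(a',x'),
\]
so $d(x,x')\le d(x,y)+d(y,x')$. The other triangle inequalities are symmetric to these. The map $\pi$ is 1-Lipschitz by (i), and each arrow $g$ is $w(g)$-Lipschitz by (ii).
\end{proof}

Bridges of length zero show that two fields can be amalgamated over a common subfield. By iterating and completing, the same holds for countably many fields.

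Let $\bar a$ and $\bar b$ be finite tuples with the same sorts, in fields $X$ and $Y$ over $B$. Define
\[
\Delta(\bar a,\bar b)=\inf\max_l d(a_l,b_l)\in[0,\infty],
\]
where the infimum is over all embeddings of $X$ and $Y$ in a common field. Amalgamation over the middle field gives the triangle inequality for $\Delta$. A tuple is at distance zero from its image under an embedding, so $\Delta$ is unchanged when the fields are enlarged. If $\Delta(\bar a,\bar b)=0$, then $a_l\mapsto b_l$ is a matching, by \eqref{eq:basic}.

\begin{definition}
An {\em anchor} on a diagram $X$ is a function $h\colon X\to[0,\infty)$ such that
\[
|h(x)-h(y)|\le d(x,y)\le h(x)+h(y)\qquad\text{and}\qquad h(gx)\le w(g)h(x).
\]
\end{definition}

An anchor defines a pre-diagram $X^+$. Add a point $*_i$ to each $X_i$, with $d(x,*_i)=h(x)$, and let $g\colon i\to k$ send $*_i$ to $*_k$.

\begin{lemma}\label{lem:anchor}
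If the shape is anchored, then every diagram has an anchor.
\end{lemma}

\begin{proof}
Choose $x_i\in X_i$ for each $i$, and put $c(s,t)=1+d(sx_i,tx_j)$ on $P_{ij}$. Comparing lengths edge by edge gives
\[
d(sx_i,tx_j)\le D_c(s,t)\le C_iw(s)+C_jw(t).
\]
For $z\in X_k$, let $h(z)$ be the infimum of $d(z,sx_i)+C_iw(s)$ over all $i$ and all $s\colon i\to k$. This function is 1-Lipschitz, and $h(gz)\le w(g)h(z)$. The displayed inequality gives $d(z,z')\le h(z)+h(z')$.
\end{proof}

When all diagrams have anchors, we fix an anchor $h_B$ on $B$ and require an anchor $h$ on a {\em field} to satisfy $h\ge h_B\circ\pi$. This can be arranged by replacing $h$ with $\max\{h,h_B\circ\pi\}$. Then $X^+$ is a pre-field over $B^+$.

\begin{lemma}\label{lem:close}
Let $X$ and $Y$ be fields with anchors $h$ and $h'$. Let $(a_l,b_l)$ be a possibly empty family of pairs in $X\times Y$, each consisting of points of the same sort, and let $\e_l\ge0$. Suppose that
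\begin{gather*}
d(\pi a_l,\pi b_l)\le\e_l,\qquad |h(sa_l)-h'(sb_l)|\le\e_lw(s),\\
|d(sa_l,ta_m)-d(sb_l,tb_m)|\le\e_lw(s)+\e_mw(t).
\end{gather*}
Then $X$ and $Y$ embed in a common field in which $d(a_l,b_l)\le\e_l$ for all $l$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:glue} to $X^+$ and $Y^+$ over $B^+$, with the bridges $(*_k,*_k,0)$ and $(sa_l,sb_l,\e_lw(s))$. Delete the added points and complete.
\end{proof}

\section{Universal and Urysohn Fields}\label{sec:urysohn}

Throughout this section, fields are taken over a fixed diagram $B$. We consider two properties.
\begin{itemize}
\item[(A)] Every diagram has an anchor.
\item[(S)] For each finite sequence of sorts, the tuples of those sorts in all fields have a countable $\Delta$-dense subfamily.
\end{itemize}
By Lemma \ref{lem:close} with the empty family, (A) implies that any two fields embed in a common field.

\subsection{Existence and Uniqueness}

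\begin{proposition}\label{prop:bonnet}
Let $P$ be a countable set, and let $\delta\colon P\times P\to[0,\infty]$ vanish on the diagonal and satisfy the triangle inequality. Suppose that $P$ contains no family $(p_q)_{q\in\Q}$ with $\inf_{q<q'}\delta(p_q,p_{q'})>0$. Then the set of bounded functions $f\colon P\to\mathbb{R}$ such that $f(p')-f(p)\le\delta(p,p')$ for all $p,p'$ is separable in the supremum norm.
\end{proposition}

\begin{proof}
See Appendix \ref{sec:appendix}.
\end{proof}

\begin{proposition}\label{prop:separable}
A scattered and anchored shape satisfies {\rm (A)} and {\rm (S)}.
\end{proposition}

\begin{proof}
Property (A) is Lemma \ref{lem:anchor}.

Let $P\subseteq P_{ij}$ be a set on which $r$ is bounded. Call $\kappa\colon P\to[0,\infty)$ a {\em kernel} if $\kappa/W$ is bounded and $\kappa(gp)\le w(g)\kappa(p)$ whenever $p,gp\in P$. The function $W+\kappa$ satisfies the same inequality. Hence $f=\log(1+\kappa/W)$ satisfies $f(p')-f(p)\le\delta(p,p')$. The map $f\mapsto e^f-1$ is continuous on $\ell^\infty(P)$, so Proposition \ref{prop:bonnet} shows that the functions $\kappa/W$ form a separable subset of $\ell^\infty(P)$.

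Fix sorts $i_1,\dots,i_n$, an integer $M\ge1$ and $\e>0$, and put $R=\max\{1,2M/\e\}$. Consider all tuples $\bar a$ of these sorts, in fields with an anchor $h$ such that $h(a_l)\le M$ for all $l$. The function $(s,t)\mapsto d(sa_l,ta_m)$ is at most $MW$, so it is a kernel on $\{p\in P_{i_li_m}: r(p)\le R\}$. The function $(s,s)\mapsto h(sa_l)$ is a kernel on the diagonal of $P_{i_li_l}$. The spaces $B_{i_l}$ are separable. We can therefore divide these tuples into countably many classes, such that any two members $(\bar a,h)$ and $(\bar b,h')$ of a class satisfy
\begin{gather*}
d(\pi a_l,\pi b_l)\le\e,\qquad |h(sa_l)-h'(sb_l)|\le\e w(s),\\
|d(sa_l,ta_m)-d(sb_l,tb_m)|\le\e W(s,t)\quad\text{if } r(s,t)\le R.
\end{gather*}
If $r(s,t)>R$, say $w(t)>Rw(s)$, then
\[
|d(sa_l,ta_m)-h(ta_m)|\le h(sa_l)\le Mw(s)\le\e w(t)/2,
\]
and likewise for $\bar b$. Thus $|d(sa_l,ta_m)-d(sb_l,tb_m)|\le2\e w(t)$ for these cospans. Lemma \ref{lem:close} now gives $\Delta(\bar a,\bar b)\le2\e$. Choosing one tuple from each class, for all $M$ and all rational $\e$, proves (S).
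\end{proof}

\begin{definition}
A field $U$ is {\em absorbing} if, for every embedding $\jmath\colon U\to Z$, finite $F\subseteq U$ and $\e>0$, there is an embedding $e\colon Z\to U$ with $d(e\jmath x,x)<\e$ for all $x\in F$.
\end{definition}

\begin{proposition}\label{prop:exist}
If {\rm (S)} holds, then there is an absorbing field.
\end{proposition}

\begin{proof}
Let $\mathcal M$ be a countable family of tuples that is $\Delta$-dense for every sequence of sorts. For tuples in one field, write $d$ for the maximum of the coordinate distances.

Set $U^0=B$. Given $U^n$, choose a countable dense subset. Consider a tuple $\bar a$ from this subset, a member $(\bar b,b')$ of $\mathcal M$ lying in a field $Y$, and a rational $\e>\Delta(\bar a,\bar b)$. Some extension of $U^n$ contains a copy of $Y$ in which $d(\bar a,\bar b)<\e$. Amalgamate these countably many extensions over $U^n$ to obtain $U^{n+1}$. Let $U$ be the completion of $\bigcup_nU^n$. It has the following property.
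\begin{itemize}
\item[($*$)] Let $\bar a$ be a tuple in $U$, and $(\bar z,z')$ a tuple in any field, with $\Delta(\bar a,\bar z)<\e$. For every $\eta>0$ there is $(\bar u,u')$ in $U$ with $d(\bar u,\bar a)<\e$ and $\Delta((\bar u,u'),(\bar z,z'))<\eta$.
\end{itemize}
Indeed, we may assume that $\Delta(\bar a,\bar z)+3\eta<\e$. Choose $\bar a'$ within $\eta$ of $\bar a$ from one of the countable dense sets, and choose $(\bar b,b')\in\mathcal M$ within $\eta$ of $(\bar z,z')$. Then $\Delta(\bar a',\bar b)<\e-\eta$, and the construction provides a suitable copy of $(\bar b,b')$.

Now let $U\subseteq Z$ and $F=\{z_1,\dots,z_m\}\subseteq U$, with $m\ge1$. Extend this list to a sequence $(z_l)$ that is dense in $Z$. Start with $\bar u^m=(z_1,\dots,z_m)$. By ($*$), there are tuples $\bar u^n$ in $U$ of length $n$, for $n\ge m$, such that
\[
\Delta(\bar u^n,(z_1,\dots,z_n))<2^{-n}\e\qquad\text{and}\qquad d(u^{n+1}_l,u^n_l)<2^{-n}\e\quad(l\le n).
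\]
The limits $u_l=\lim_nu^n_l$ satisfy $\Delta((u_1,\dots,u_n),(z_1,\dots,z_n))=0$ for every $n$. So $z_l\mapsto u_l$ is a matching on a dense set, and it extends by continuity to an embedding $Z\to U$. Finally, $d(u_l,z_l)<\e$ for $l\le m$.
\end{proof}

\begin{lemma}\label{lem:backforth}
Let $U$ and $V$ be absorbing subfields of a field $Z$. Let $F\subseteq U$ and $F'\subseteq V$ be finite, and let $\e>0$. There is an isomorphism $\psi\colon U\to V$ such that $d(\psi x,y)<d_Z(x,y)+\e$ for all $x\in F$ and $y\in F'$ of the same sort.
\end{lemma}

\begin{proof}
Take an embedding $Z\to V$ that moves the points of $F'$ by less than $\e/2$, and let $e_0$ be its restriction to $U$. Then $d(e_0x,y)<d_Z(x,y)+\e/2$ for $x\in F$ and $y\in F'$.

Put $\eta_n=2^{-n-3}\e$. Using absorption in $U$ and $V$ alternately, choose embeddings $f_n\colon V\to U$ and $e_{n+1}\colon U\to V$, and increasing finite sets $F_n\subseteq U$ and $F'_n\subseteq V$ with dense unions, such that
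\begin{gather*}
F\subseteq F_0,\qquad e_n(F_n)\subseteq F'_n,\qquad f_n(F'_n)\subseteq F_{n+1},\\
d(f_ne_nx,x)<\eta_n\quad(x\in F_n),\qquad d(e_{n+1}f_ny,y)<\eta_n\quad(y\in F'_n).
\end{gather*}
For $x\in F_n$,
\[
d(e_{n+1}x,e_nx)\le d(x,f_ne_nx)+d(e_{n+1}f_ne_nx,e_nx)<2\eta_n.
\]
Thus $e_n$ converges pointwise to an embedding $\psi$, which is within $\e/2$ of $e_0$ on $F$. For $y\in F'_n$ we have $d(\psi f_ny,y)\le\eta_n+\sum_{m>n}2\eta_m$, and this bound tends to zero. The image of $\psi$ is therefore dense. It is also closed, so $\psi$ is onto.
\end{proof}

\begin{proposition}\label{prop:gurarij}
Assume {\rm (A)}. A field is absorbing if and only if it is a Gurarij field, and any two such fields are isomorphic.
\end{proposition}

\begin{proof}
Let $U$ be absorbing. Any field embeds together with $U$ in some $Z$, and $Z$ embeds in $U$. So $U$ is universal. Given a subfield $A$ and an embedding $\phi\colon A\to U$, amalgamate two copies of $U$ by identifying $a$ in the first with $\phi a$ in the second. Lemma \ref{lem:backforth}, applied to $F$ and $\phi(F)$, gives almost homogeneity. Two absorbing fields embed in a common field, so the same lemma shows that they are isomorphic.

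Conversely, let $U$ be a Gurarij field and $\jmath\colon U\to Z$ an embedding. Choose an embedding $f\colon Z\to U$. Approximate $(f\jmath)^{-1}$ on $f\jmath(F)$ by an automorphism $\psi$, and take $e=\psi f$.
\end{proof}

\subsection{Exact Homogeneity}

\begin{proposition}\label{prop:compact}
Assume {\rm (A)}, and let the shape be balanced. If $U$ is absorbing and $K\subseteq U$ is compact, then every matching $\phi\colon K\to U$ extends to an automorphism.
\end{proposition}

\begin{proof}
For a finite set $J$ of sorts, let $R(J)\ge1$ bound $r$ on $P_{ij}$ for all $i,j\in J$.

\smallskip\noindent
{\bf Step 1.} Let $\phi$ be any matching from a compact set $K\subseteq U$ to $U$, with $d(a,\phi a)\le\eta$ on $K$. Let $F\subseteq U$ be finite, let $J$ contain the sorts of $K\cup F$, and let $\e>0$. We claim that there is an automorphism $\theta$ with
\begin{equation}\label{eq:step}
d(\theta a,\phi a)<\e\quad(a\in K),\qquad d(\theta x,x)<R(J)\eta+\e\quad(x\in F).
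\end{equation}
Take an anchor $h_0$ on $U$, and let $M$ bound it on $K\cup\phi(K)$. For each object $k$, put
\[
\lambda(k)=M\sup\{w(s)/w(t): j\in J,\ (s,t)\in P_{jk}\},
\]
with $\sup\emptyset=0$. This is finite because the shape is balanced. If $g\colon k\to k'$ and $(s,t)\in P_{jk'}$, then $(s,tg)\in P_{jk}$ and $w(s)/w(t)\le w(g)w(s)/w(tg)$. Hence $\lambda(k')\le w(g)\lambda(k)$. It follows that the function $h$ given by $\max\{h_0,\lambda(k)\}$ on $U_k$ is an anchor.

For $a\in K$ and an arrow $s$ with target $k$, the cospan $(s,1_k)$ shows that $h_0(sa)\le Mw(s)\le\lambda(k)$. The same holds for $\phi a$, so $h(sa)=h(s\phi a)$. For $a\in K$ and $x\in F$, we also have
\[
|d(sa,tx)-d(s\phi a,tx)|\le w(s)\eta\le R(J)\eta\,w(t).
\]
Lemma \ref{lem:close} therefore applies to two copies of $(U,h)$, with tolerance $0$ for the pairs $(a,\phi a)$ and tolerance $R(J)\eta$ for the pairs $(x,x)$. In the resulting field, apply Lemma \ref{lem:backforth} with error $\e/3$ to $F\cup K_0$ and $F\cup\phi(K_0)$, where $K_0$ is a finite $\e/3$-net of $K$. This gives \eqref{eq:step}.

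\smallskip\noindent
{\bf Step 2.} Let $F_n$ be increasing finite sets with dense union. Let $J_n$ be the set of sorts of $K\cup F_n$, and put $\eta_n=2^{-n}/R(J_n)$. By Step 1, some automorphism $\psi_1$ is within $\eta_1$ of $\phi$ on $K$.

Suppose that $\psi_n$ is within $\eta_n$ of $\phi$ on $K$. Apply Step 1 to the matching $\phi\psi_n^{-1}$ on $\psi_n(K)$, the finite set $F_n\cup\psi_n(F_n)$, and $\e=\eta_{n+1}$. Call the resulting automorphism $\theta_n$, and put $\psi_{n+1}=\theta_n\psi_n$. Then $\psi_{n+1}$ is within $\eta_{n+1}$ of $\phi$ on $K$. For $x\in F_n$,
\[
d(\psi_{n+1}x,\psi_nx)<2^{1-n}\qquad\text{and}\qquad d(\psi_{n+1}^{-1}x,\psi_n^{-1}x)=d(x,\theta_nx)<2^{1-n}.
\]
Thus $\psi_n$ and $\psi_n^{-1}$ converge pointwise to mutually inverse automorphisms, and the first limit extends $\phi$.
\end{proof}

\begin{proposition}\label{prop:components}
If $U$ is absorbing, then each $\pi\colon U_i\to B_i$ is the Urysohn field over $B_i$ of \cite{AMO}.
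\end{proposition}

\begin{proof}
The shape with a single identity arrow is anchored and balanced. For this shape, the Urysohn field of \cite{AMO} is characterized by universality and homogeneity \cite[Theorem 3.10]{AMO}. By Propositions \ref{prop:gurarij} and \ref{prop:compact}, it suffices to prove that $U_i$ is absorbing for this shape.

Let $Y\supseteq U_i$ be a field over $B_i$. Let $Z_k$ be the disjoint union of $U_k$ and the sets $\{s\}\times Y$, for $s\colon i\to k$. Give $Z_k$ the path pseudometric of the following edges:
\begin{itemize}
\item $u$ to $u'$, of length $d(u,u')$, for $u,u'\in U_k$;
\item $(s,y)$ to $(s,y')$, of length $w(s)d(y,y')$;
\item $(s,a)$ to $sa$, of length $0$, for $a\in U_i$.
\end{itemize}
Set $g(s,y)=(gs,y)$ and $\pi(s,y)=s\pi(y)$. The Lipschitz bounds hold on each edge, so $Z$ is a pre-field.

An excursion from $sa$ to $sa'$ through $\{s\}\times Y$ has length at least $w(s)d(a,a')\ge d(sa,sa')$. Hence $U_k$ is isometrically included in $Z_k$. Consequently, an excursion out of $\{1_i\}\times Y$, from $(1_i,a)$ to $(1_i,a')$, has length at least $d(a,a')$. So $Y$ is isometrically included in $Z_i$, compatibly with $U_i$. Apply absorption to the completion of $Z$, and restrict the resulting embedding to $Y$.
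\end{proof}

\subsection{Characterization of the Shapes}

\begin{theorem}\label{thm:main}
Let $(\C,w)$ be a shape and $B$ a diagram.
\begin{enumerate}[\rm (i)]
\item A universal field over $B$ exists if and only if the shape is scattered and anchored. In that case there is a Gurarij field $U$ over $B$, unique up to isomorphism, and each component $U_i\to B_i$ is the Urysohn field over $B_i$ of \cite{AMO}.
\item A Urysohn field over $B$ exists if and only if the shape is scattered, anchored and balanced. In that case it is isomorphic to $U$, and every matching between compact subsets of $U$ extends to an automorphism.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions \ref{prop:separable}, \ref{prop:exist}, \ref{prop:gurarij}, \ref{prop:compact} and \ref{prop:components} prove everything except the necessity of the three conditions.

Let $U$ be any universal field over $B$, and fix points $b_i\in B_i$. For a diagram $X$, the product $X\times B$ is a field over $B$, with the sum metric and the diagonal action. Embed it in $U$, and write $\hat x$ for the image of $(x,b_i)$, where $x\in X_i$. For $x\in X_i$ and $y\in X_j$,
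\begin{equation}\label{eq:hat}
\pi\hat x=b_i,\qquad d(s\hat x,t\hat y)=d(sx,ty)+d(sb_i,tb_j).
\end{equation}

\smallskip\noindent
{\bf The shape is anchored.} Given $c$, apply this construction to the completion of $(\C_k,D_c)_k$, and let $u_i=\hat{1}_i$. Apply it also to the one-point diagram, to obtain points $v_i\in U_i$. By \eqref{eq:hat} and \eqref{eq:basic},
\[
D_c(s,t)=d(su_i,tu_j)-d(sv_i,tv_j)\le w(s)d(u_i,v_i)+w(t)d(u_j,v_j).
\]
So we can take $C_i=d(u_i,v_i)$.

\smallskip\noindent
{\bf Test diagrams.} Let $p_\nu=(s_\nu,t_\nu)$ be a family in $P_{ij}$, and let $m_\nu\ge\max\{w(s_\nu),w(t_\nu)\}$. Define
\[
N(p)=\min\big\{W(p),\ \inf\{w(g)m_\nu: gp_\nu=p\}\big\},\qquad p\in P_{ij}.
\]
Then $\max\{w(s),w(t)\}\le N(s,t)\le W(s,t)$ and $N(gp)\le w(g)N(p)$.

Let $X_k$ consist of a point $*$, symbols $sx$ for $s\colon i\to k$, and symbols $ty$ for $t\colon j\to k$. Put $|{*}|=0$, $|sx|=w(s)$ and $|ty|=w(t)$. Set $d(sx,ty)=N(s,t)$, and set $d(u,v)=|u|+|v|$ for all other pairs of distinct points. For distinct $u,v,z$,
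\[
d(u,v)\le|u|+|v|\le d(u,z)+d(z,v),
\]
so $d$ is a metric. Let the arrows fix $*$ and act on the symbols by composition. They satisfy the Lipschitz bounds. After completion we have a diagram with points $x=1_ix$ and $y=1_jy$ such that $d(sx,ty)=N(s,t)$. The distances $d(ty,t'y)$ do not depend on $N$.

\smallskip\noindent
{\bf The shape is scattered.} Suppose that $(p_q)_{q\in\Q}$ in $P_{ij}$ satisfies $r(p_q)\le R$, and $\delta(p_q,p_{q'})\ge\eta$ for $q<q'$, where $0<\eta<\infty$. Put $\tau=\max\{R/(R+1),e^{-\eta}\}<1$. For a real number $\xi$, let $N_\xi$ be defined by the family $(p_q)_{q<\xi}$ and the numbers $m_q=\tau W(p_q)$. These numbers are admissible because $\tau\ge R/(R+1)$.

If $q<\xi$, then $N_\xi(p_q)\le\tau W(p_q)$. If $q'\ge\xi$ and $gp_q=p_{q'}$ with $q<\xi$, then
\[
w(g)m_q\ge\tau e^\eta W(p_{q'})\ge W(p_{q'}),
\]
so $N_\xi(p_{q'})=W(p_{q'})$. Thus, for $\xi<q<\xi'$, the values of $N_\xi$ and $N_{\xi'}$ at $p_q$ differ by at least $(1-\tau)W(p_q)$. By \eqref{eq:hat} and \eqref{eq:basic}, the points $(\hat x_\xi,\hat y_\xi)$ of $U_i\times U_j$ are at mutual distance at least $1-\tau$ in the maximum metric. This contradicts separability.

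\smallskip\noindent
{\bf If $U$ is homogeneous, the shape is balanced.} Suppose not. After interchanging $i$ and $j$ if necessary, there are cospans $p_n=(s_n,t_n)\in P_{ij}$ whose ratios $\rho_n=w(s_n)/w(t_n)$ satisfy $\rho_1\le1$ and $\rho_{n+1}\le\rho_n/2$. For $S\subseteq\N$, let $N_S$ be defined by the family $(p_n)_{n\in S}$ and the numbers $m_n=w(t_n)+w(s_n)/2$.

If $l\in S$, then $N_S(p_l)\le W(p_l)-w(s_l)/2$. Suppose that $l\notin S$ and $gp_n=p_l$ with $n\in S$. If $n<l$, then
\[
w(g)m_n\ge w(t_l)(1+\rho_n/2)\ge w(t_l)(1+\rho_l)=W(p_l).
\]
If $n>l$, then
\[
w(g)m_n\ge w(g)w(s_n)/\rho_n\ge2w(s_l)/\rho_l=2w(t_l)\ge W(p_l).
\]
Hence $N_S(p_l)=W(p_l)$ for $l\notin S$.

By \eqref{eq:hat}, each map $\hat y_S\mapsto\hat y_\emptyset$ is a matching. Composing the embeddings with automorphisms, we may assume that all the points $\hat y_S$ coincide. If $l$ belongs to exactly one of $S$ and $S'$, then
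\[
w(s_l)/2\le|N_S(p_l)-N_{S'}(p_l)|\le w(s_l)\,d(\hat x_S,\hat x_{S'}).
\]
So $U_i$ contains uncountably many points at mutual distance at least $1/2$, a contradiction.
\end{proof}

\section{Examples and Applications}\label{sec:examples}

Every finite shape is anchored and balanced. It is also scattered, because $\delta(p,p)=0$. So every finite shape has a Urysohn field over every base. We now turn to infinite shapes.

\subsection{Diagrams of 1-Lipschitz Maps}

Preorder $P_{ij}$ by declaring that $p\le gp$ for all $g$.

\begin{corollary}\label{cor:one}
Let $w\equiv1$. Over any base, a universal field exists if and only if a Urysohn field exists. This happens if and only if the following hold for all $i,j$:
\begin{enumerate}[\rm (a)]
\item $P_{ij}$ contains no infinite antichain and no copy of $\Q$;
\item there are a finite set $E$ of cospans and an integer $n$ such that the two arrows of any member of $P_{ij}$ are joined by a path of at most $n$ edges of the form $\{gs,gt\}$, with $(s,t)\in E$.
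\end{enumerate}
\end{corollary}

\begin{proof}
The shape is balanced. Moreover, $\delta(p,p')$ is $0$ if $p\le p'$ and is $\infty$ otherwise. So the shape fails to be scattered exactly when some $P_{ij}$ contains a family with $p_q\not\le p_{q'}$ for all $q<q'$. An infinite antichain, or a reversed copy of $\Q$, is such a family. For the converse we use the theorem of Erd\H{o}s and Rado \cite{ER} that every graph on $\Q$ has an infinite independent set or a clique order-isomorphic to $\Q$. Apply it to the graph that joins $q$ and $q'$ when $p_q$ and $p_{q'}$ are comparable. Thus (a) is equivalent to being scattered.

If (b) holds, then $D_c$ is bounded on each $P_{ij}$ by some $C_{ij}=C_{ji}$. Enumerate the objects and take $C_j=\max_{i\le j}C_{ij}$ to see that the shape is anchored. Conversely, enumerate the cospans and let $c$ take the value $m$ on the $m$-th one. A path of length at most $n$ then has at most $n$ edges, all arising from the first $n$ cospans. So an anchored shape satisfies (b).
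\end{proof}

\begin{remark}\label{rem:examples}
In the following examples, $w\equiv1$.
\begin{enumerate}[(i)]
\item For the poset $\Z^n$, each $P_{ij}$ is isomorphic to $\N^n$, which has a least element and is well-quasi-ordered by Dickson's lemma. So there is a Urysohn field.
\item For simplicial metric spaces, the cospans are the monotone maps $[k]\to[i]\times[j]$. Each is equivalent in the preorder to one of finitely many injective ones. So there is a Urysohn field.
\item In a monoid, the cospans $(1,m)$ form an antichain. So a countable monoid has a universal field if and only if it is finite (cf.\ \cite{D16} for groups).
\item The poset $\Q$ satisfies (b) but not (a). The poset with two incomparable elements below an infinite descending chain $k_1>k_2>\cdots$ satisfies (a) but not (b). Hence neither condition in Theorem \ref{thm:main}(i) can be omitted.
\end{enumerate}
\end{remark}

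\subsection{Graphs and Self-Maps}

We use the following observation twice. Suppose that, for each $R$, the set $\{p\in P_{ij}: r(p)\le R\}$ is covered by finitely many sequences $(p^{(n)})_{n\ge0}$ with $\delta(p^{(n)},p^{(n')})=0$ for $n\le n'$. If this holds for all $i,j$, then the shape is scattered. Indeed, given a family $(p_q)$ of bounded ratio, two of the cospans $p_1,p_2,\dots$ occur in one of these sequences with non-decreasing indices.

A finite directed graph with positive edge weights defines a shape. Its arrows are the directed paths, and the weight of a path is the product of the weights of its edges. Loops and multiple edges are allowed. A {\em cycle} is a closed path of positive length that repeats no vertex apart from its endpoints. An {\em exit} of a cycle is an edge that starts on the cycle and does not belong to it.

\begin{corollary}\label{cor:graph}
For a finite weighted directed graph and any base, a universal field exists if and only if no cycle has an exit and no cycle has weight $1$. A Urysohn field exists if and only if there is no cycle.
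\end{corollary}

\begin{proof}
Let $\gamma$ be a cycle based at $i$. If $w(\gamma)=1$, consider the cospans $(1_i,\gamma^n)$. If $e$ is an exit starting at $i$, consider the cospans $(e\gamma^n,e\gamma^n)$. In either case we have infinitely many cospans with $r=1$ and with $\delta=\infty$ between distinct members. Indexing them by $\Q$ shows that the shape is not scattered.

Now suppose that neither obstruction occurs. A path that reaches a cycle stays on it, so only finitely many paths end at vertices outside the cycles. Let $k$ lie on a cycle $\gamma$, based at $k$ and of weight $L\ne1$. Every path ending at $k$ has the form $\gamma^ns_0$, where $s_0$ belongs to the finite set of paths that visit $k$ only at their end. A bound on $r(\gamma^ns_0,\gamma^mt_0)$ gives a bound on $|n-m|$. So the cospans with apex $k$ and bounded ratio lie in finitely many sequences $(\gamma^np)_{n\ge0}$. By the observation above, the shape is scattered.

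Given $c$, let $M$ bound $D_c(1_k,\gamma)$ and all the numbers $D_c(s_0,1_k)$. Then $D_c(\gamma^ns_0,\gamma^n)\le ML^n$. For $m<n$,
\[
D_c(\gamma^m,\gamma^n)\le M\sum_{l=m}^{n-1}L^l\le\frac{M(L^m+L^n)}{|L-1|}.
\]
Since $w(\gamma^ns_0)=L^nw(s_0)$ and there are finitely many vertices, $D_c$ is bounded by a constant multiple of $W$. So the shape is anchored.

If there is a cycle $\gamma$ of weight different from $1$, the cospans $(1_k,\gamma^n)$ show that the shape is not balanced. If there is no cycle, the shape is finite.
\end{proof}

\begin{corollary}\label{cor:selfmap}
Consider self-maps of Polish metric spaces, with equivariant isometric embeddings.
\begin{enumerate}[\rm (i)]
\item For $L>0$, there is a universal $L$-Lipschitz self-map if and only if $L\ne1$.
\item For $0<\alpha\le\beta$, there is a universal bijection among those that satisfy $\alpha\,d(x,y)\le d(Tx,Ty)\le\beta\,d(x,y)$ if and only if $1\notin[\alpha,\beta]$.
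\end{enumerate}
When a universal map exists, there is an almost homogeneous one, unique up to isometric conjugacy, and it acts on $\U$. No universal map in these classes is homogeneous.
\end{corollary}

\begin{proof}
Take a one-point base. Part (i) is Corollary \ref{cor:graph} for a single loop. In (ii), the shape is the group $\Z$ with $w(n)=\max\{\alpha^n,\beta^n\}$.

Cospans $(n,m)$ with different values of $n-m$ are at infinite $\delta$-distance. If $\alpha\le1\le\beta$, then infinitely many differences occur with bounded ratio. For $n\ge0$, use $(n,0)$ if $\beta=1$, use $(0,-n)$ if $\alpha=1$, and use $(n,-\lfloor n\log\beta/\log(1/\alpha)\rfloor)$ otherwise. So the shape is not scattered.

In the remaining cases, replacing $T$ by $T^{-1}$ if necessary, we may assume that $\alpha>1$. Then $w(n+1)\ge\alpha w(n)$. Hence the shape is not balanced, and a bound on $r(n,m)$ gives a bound on $|n-m|$. Fix a difference $l$ and put $p_n=(n+l,n)$. We have $W(p_{n'})=w(n'-n)W(p_n)$ if $n'\ge n\ge|l|$, and also if $n'\le n\le-|l|$. The observation above shows that the shape is scattered. Finally, for $m<n$,
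\[
D_c(m,n)\le c(0,1)\sum_{l=m}^{n-1}w(l)\le\frac{c(0,1)\,w(n)}{\alpha-1},
\]
so the shape is anchored. The remaining assertions follow from Theorem \ref{thm:main}.
\end{proof}

\subsection{Gromov--Hausdorff Distance}

Theorem 4.11 of \cite{AMO} expresses the Gromov--Hausdorff distance between compact fields inside the ultimate Urysohn field. The analogous formula for diagrams needs only almost homogeneity. For fields $X$ and $Y$ with compact components, let $d_{GH}(X,Y)$ be the infimum of $\max_id_H(X_i,Y_i)$ over all embeddings in a common field, where $d_H$ is the Hausdorff distance.

\begin{corollary}
Let the shape be scattered and anchored, with finitely many objects, and let $U$ be the Gurarij field over $B$. For compact subfields $X,Y\subseteq U$,
\[
d_{GH}(X,Y)=\inf_{\psi\in\mathrm{Aut}(U)}\max_i d_H(\psi X_i,Y_i).
\]
\end{corollary}

\begin{proof}
The inequality $\le$ holds by definition. Any field containing copies of $X$ and $Y$ embeds in $U$, which gives embeddings $X\to U$ and $Y\to U$. Almost homogeneity, applied to finite nets, approximates these uniformly by automorphisms $\psi_1$ and $\psi_2$. Take $\psi=\psi_2^{-1}\psi_1$.
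\end{proof}

\section{Fields with Continuous Symmetries}\label{sec:groups}

Let $G$ be a Polish group. Regard it as a category with one object and weight $1$, and require all actions to be continuous. The resulting fields are called {\em $G$-fields}.

Fix a compatible left-invariant metric $d_L\le1$ on $G$, and put
\[
d_\wedge(g,g')=\inf_{k\in G}\big(d_L(1,k)+d_L(kg,g')\big).
\]
The group is {\em Roelcke precompact} if, for every neighborhood $V$ of the identity, $G=VFV$ for some finite set $F$. Equivalently, $d_\wedge$ is totally bounded. Examples include compact groups, the symmetric group of $\N$, and the unitary group of $\ell^2$ with the strong operator topology.

\begin{theorem}\label{thm:group}
Let $G$ be a Polish group acting continuously by isometries on a non-empty Polish metric space $B$. A universal $G$-field over $B$ exists if and only if $G$ is Roelcke precompact. In that case there is a Urysohn $G$-field over $B$, unique up to isomorphism, and every matching between its compact subsets extends to an automorphism.
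\end{theorem}

\begin{proof}
Continuity of an isometric action is preserved by gluing, by adding a fixed point, by increasing unions and by completion. Lemmas \ref{lem:glue}, \ref{lem:close} and \ref{lem:backforth} and Propositions \ref{prop:exist}, \ref{prop:gurarij} and \ref{prop:compact} use no other constructions, and they do not use countability of the set of arrows. They therefore hold for $G$-fields. Since $r\equiv1$, it suffices to verify (A) and (S) when $G$ is Roelcke precompact.

Let $a$ and $b$ be points of a $G$-space. For every $k\in G$,
\[
|d(a,gb)-d(a,g'b)|\le d(ka,a)+d(b,(kg)^{-1}g'b).
\]
Thus $g\mapsto d(a,gb)$ is uniformly continuous for $d_\wedge$, and hence bounded. In particular, orbits are bounded. For any point $x$, the function $h(z)=d(z,Gx)+\operatorname{diam}(Gx)$ is then an anchor. This proves (A).

Every anchor is $G$-invariant, and $d(sa_l,ta_m)=d(a_l,s^{-1}ta_m)$. By Lemma \ref{lem:close}, two tuples are $\Delta$-close whenever the points $\pi a_l$, the numbers $h(a_l)$ and the functions $g\mapsto d(a_l,ga_m)$ are close to their counterparts, the functions in the supremum norm. The uniformly continuous functions on a totally bounded space form a separable normed space. This proves (S).

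Conversely, suppose that $d_\wedge(g_n,g_m)\ge\eta>0$ for all distinct $n,m\in\N$. For a non-empty $S\subseteq\N$, apply Lemma \ref{lem:glue}, over a point, to two copies of $(G,d_L)$ with the left translation action. Use the bridges $(k,kg_n,1)$, for $k\in G$ and $n\in S$; condition (i) of that lemma holds because $d_L\le1$. If $x_S$ and $y_S$ are the two copies of the identity, then
\[
d(x_S,gy_S)=1+\inf_{n\in S}d_\wedge(g_n,g).
\]
At $g=g_m$, this equals $1$ if $m\in S$ and is at least $1+\eta$ otherwise. Suppose that $U$ is universal. By \eqref{eq:hat} and \eqref{eq:basic}, the points $(\hat x_S,\hat y_S)$ of $U\times U$ are at mutual distance at least $\eta/2$. This contradicts separability.
\end{proof}

\section{Summary and Discussion}\label{sec:summary}

We determined which countable weighted categories admit a universal field and which admit a Urysohn field. The answers do not depend on the base. A single Lipschitz self-map already shows that the two questions have different answers. We also settled both questions for continuous isometric actions of Polish groups.

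Three problems are not addressed here. The first is to find a criterion for topological categories that contains both Theorem \ref{thm:main} and Theorem \ref{thm:group}. The second is to treat operations with several arguments, for which the reduction to cospans is not available. The third is to extend the metric-measure results of \cite{AMO} to diagrams.

\appendix
\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Proposition \ref{prop:bonnet}]
Let $\F$ be the set of functions in the statement. Fix real numbers $\alpha<\beta$, and put $\eta=(\beta-\alpha)/2$. For $p\in P$, let
\[
\F_p^-=\{f\in\F: f(p)<\alpha\},\qquad \F_p^+=\{f\in\F: f(p)>\beta\}.
\]
Let $Q\subseteq P$. A subset of $\F$ is {\em $Q$-thin} if there is no $p\in Q$ for which it meets both $\F_p^-$ and $\F_p^+$. It is {\em $Q$-negligible} if it is a countable union of $Q$-thin sets. We call $Q$ {\em large} if $\F$ is not $Q$-negligible.

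Taking common refinements shows that a set that is both $Q$-negligible and $Q'$-negligible is $(Q\cup Q')$-negligible. Hence, if $Q\cup Q'$ is large, then so is $Q$ or $Q'$. Supersets of large sets are large, and the empty set is not large.

We claim that $P$ is not large. Suppose that it is. Write $p\prec p'$ if $\delta(p,p')>\eta$, and let $I(p)=\{p': p\prec p'\text{ and }p'\prec p\}$.

\smallskip\noindent
{\bf Case 1.} Every large $Q$ contains a point $p$ such that $Q\cap I(p)$ is large. Recursively, we obtain points $p_1,p_2,\dots$ with $p_n\prec p_m$ for all $n\ne m$. Indexing them by $\Q$ contradicts the hypothesis.

\smallskip\noindent
{\bf Case 2.} There is a large $Q_0$ such that $Q_0\cap I(p)$ is not large for any $p\in Q_0$. Let $Q\subseteq Q_0$ be large.

There is $p\in Q$ such that neither $\F_p^-$ nor $\F_p^+$ is $Q$-negligible. Otherwise, we could remove from $\F$, for each of the countably many $p\in Q$, one of these two sets that is $Q$-negligible. The remainder would be $Q$-thin, so $Q$ would not be large.

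If $f\in\F_p^-$ and $\delta(p,p')\le2\eta$, then $f(p')<\beta$. Thus $\F_p^-$ is thin for the set of all such $p'$. Since $\F_p^-$ is not $Q$-negligible, the set
\[
Q^+=\{p'\in Q:\delta(p,p')>2\eta\}
\]
is large. Similarly, if $f\in\F_p^+$ and $\delta(p',p)\le2\eta$, then $f(p')>\alpha$. So $\{p'\in Q:\delta(p',p)>2\eta\}$ is large. Removing $I(p)$ from it leaves a large set $Q^-$, whose elements satisfy $\delta(p,p')\le\eta$.

For $p^-\in Q^-$ and $p^+\in Q^+$, we have $p^-\prec p\prec p^+$ and
\[
2\eta<\delta(p,p^+)\le\delta(p,p^-)+\delta(p^-,p^+)\le\eta+\delta(p^-,p^+).
\]
Hence $p^-\prec p^+$ as well. Repeat the construction inside $Q^-$ and inside $Q^+$, and continue in this way. The chosen points are indexed by the nodes of the infinite binary tree, and $p\prec p'$ whenever $p$ precedes $p'$ in the left-to-right order. This order is isomorphic to $\Q$, which again contradicts the hypothesis. The claim is proved.

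\smallskip
Now fix $M,\e>0$. Apply the claim to the finitely many pairs $(\alpha,\beta)=(n\e,(n+1)\e)$ with $n\in\Z$ and $|n\e|\le M$, and take a common refinement. This covers $\{f\in\F:\|f\|_\infty\le M\}$ by countably many subsets, each $P$-thin for all these pairs. Suppose that $f$ and $f'$ lie in the same subset and $f'(p)-f(p)>2\e$. Then $f(p)<n\e<(n+1)\e<f'(p)$ for one of these $n$, which is impossible. So each subset has diameter at most $2\e$. Since $M$ and $\e$ are arbitrary, $\F$ is separable.
\end{proof}

\end{document}
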